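# Strong Convergence of Undamped Splitting Methods for Total Variation-based Image Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating minimization scheme of Hintermüller, Rautenberg and Hahn for the penalized pre-dual of the total variation denoising problem is studied in function space. Its strong convergence was known in the presence of a damping factor $\eta<1$, which alters the limit. It is shown that for $\eta=1$ the iterates converge strongly in $H_0(\mathrm{div})$ to a minimizer, for every fixed penalty parameter, every $L^2$-datum and every bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$. On convex domains the error after $k$ steps is $O(k^{-\theta})$, uniformly in the initial guess, where $1/\theta=(d+4)(5d-2)$. A planar example excludes any uniform rate better than $k^{-1/2}$. Moreover, for bounded data on Lipschitz domains, using the penalty parameter $k^{3/4}$ in step $k$ yields strong convergence, at an algebraic rate, to a solution of the pre-dual problem itself.

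## 1. Introduction

Splitting methods treat a nonsmooth imaging problem by duplicating the unknown, penalizing the difference of the two copies, and minimizing over each copy in turn. Convergence of such an iteration on a fixed grid does not imply convergence in the norm of the underlying function space. We study the latter for the total variation (TV) model [21]

$$\min\ J(u):=\tfrac12\|u-f\|^2+\alpha|Du|(\Omega)\quad\text{over }u\in BV(\Omega)\cap L^2(\Omega),\tag{1}$$

where $f\in L^2(\Omega)$ and $\alpha>0$. Its solution is $\bar u=\operatorname{div}\bar s+f$, where $\bar s$ is any solution of the Fenchel pre-dual problem [17]

$$\min\ F(s):=\tfrac12\|\operatorname{div}s+f\|^2\quad\text{over }s\in H_0(\mathrm{div})\text{ with }|s|\le\alpha\text{ a.e.}\tag{2}$$

Hintermüller, Rautenberg and Hahn [18], working in the plane, replace (2) by

$$\min\ F(s)+\tfrac q2\|s-t\|^2\quad\text{over }s\in H_0(\mathrm{div}),\ |t|\le\alpha\text{ a.e.},\tag{3}$$

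and minimize alternately, multiplying $t$ by a factor $\eta\in(0,1)$ in the $s$-step. Their main result [18, Theorem 3.1] gives linear convergence in $H_0(\mathrm{div})$ to a limit $s_\eta$. A solution of (3) is recovered as a weak limit of $s_\eta$ along a subsequence $\eta\uparrow1$, and a solution of (2) requires a further weak limit $q\to\infty$. In [18, Section 3.1.3] it is argued, from the available theory and from numerical tests, that $\eta=1$ must be excluded.

Abstract convex analysis gives somewhat more. For $\eta=1$ the iterates converge weakly [1, 5], and the energy error is $O(1/k)$ (cf. [8]), so that their divergences converge strongly. Browder's theorem [12] yields strong convergence of $s_\eta$ as $\eta\uparrow1$, without a rate. Strong convergence of undamped alternating minimization, however, is false for general convex problems [19], and neither averaging nor momentum restores it [6, 7]. Error estimates based on the duality gap, as in [3], control the divergence of the dual field but not the field itself. We are not aware of a published strong convergence result for the undamped scheme.

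The present paper shows that damping is unnecessary. Set

$$\theta:=\frac1{(d+4)(5d-2)}.$$

For fixed $q$ and $\eta=1$, the whole sequence of iterates converges strongly in $H_0(\mathrm{div})$, on every bounded Lipschitz domain and for every $f\in L^2(\Omega)$. If $\Omega$ is convex, the error is $O(k^{-\theta})$, and the limit $\eta\uparrow1$ has the rate $(1-\eta)^{\theta/2}$ (Theorem 4.1). For $f\in L^\infty(\Omega)$ and Lipschitz $\Omega$, the three nested limits of [18] can be replaced by a single strongly convergent iteration (Theorem 4.2). No uniqueness, strict feasibility or source condition is assumed. We do not claim that $\theta$ is optimal.

The difficulty is absent in finite dimensions, where bounded minimizing sequences approach the solution set by compactness. In function space, $F$ does not see the infinite dimensional kernel of the divergence, and the constraint set has empty interior in $L^2$. Moreover, the iterates $s^k$ violate the constraint by an amount which is small only in $L^2$, while their projections $t^k$ need not have a square integrable divergence. We must show that such fields are nevertheless close to exact minimizers.

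Section 2 describes the algorithm and the minimizers of (3). Section 3 is concerned with the required error bound. Section 4 contains the convergence theorems. The passage from an error bound to norm convergence and to rates follows the principle of bounded (Hölder) regularity [4, 10]. Two auxiliary estimates of classical type are proved in Appendix A.

**Notation.** Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain. Dividing $f,s,t$ by $\alpha$, we assume $\alpha=1$. The $L^2(\Omega)$-norm, inner product and distance are $\|\cdot\|$, $(\cdot,\cdot)$ and $\operatorname{dist}$.

The space $H_0(\mathrm{div})$ consists of the $s\in L^2(\Omega)^d$ with $\operatorname{div}s\in L^2(\Omega)$ and $(s,\nabla v)=-(\operatorname{div}s,v)$ for all $v\in H^1(\Omega)$. Equivalently, the extension of $s$ by zero has divergence in $L^2(\mathbb R^d)$. Its norm is given by $\|s\|_{\rm div}^2=\|s\|^2+\|\operatorname{div}s\|^2$, with distance $\operatorname{dist}_{\rm div}$. We put

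$$\mathcal R:=\{t\in L^2(\Omega)^d:|t|\le1\text{ a.e.}\},\qquad \mathcal Z:=\{h\in H_0(\mathrm{div}):\operatorname{div}h=0\}=(\nabla H^1(\Omega))^\perp,$$

and $S(z):=\mathcal R\cap(z+\mathcal Z)$ for $z\in\mathcal R$. The $L^2$-projection onto $\mathcal R$ is $Ps=s/\max\{1,|s|\}$.

For $0<\delta\le1$ let $\Omega_\delta$ be the set of points of $\Omega$ at distance greater than $\delta$ from $\partial\Omega$. Then $|\Omega\setminus\Omega_{2\delta}|\le C\delta$. We fix $\chi_\delta\in C_c^\infty(\Omega_\delta;[0,1])$ with $\chi_\delta=1$ on $\Omega_{2\delta}$ and $|D^j\chi_\delta|\le C\delta^{-j}$ for $j=1,2$.

## 2. The Fenchel pre-dual formulation

### 2.1. A variable splitting method

For constant $q_k$ and $\eta<1$, the following is Algorithm 2 of [18].

> **Algorithm 1** (Pre-dual variable splitting)
>
> 1. **Initialization.** Choose $\eta\in(0,1]$, numbers $q_k>0$ and $t^0\in\mathcal R$. Set $k:=1$.
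> 2. **Find** $s^k=\arg\min_{s\in H_0(\mathrm{div})}F(s)+\frac{q_k}2\|s-\eta t^{k-1}\|^2$.
> 3. **Set** $t^k=Ps^k$.
> 4. Increase $k$ by one and go to step 2.

Eliminating $t$ from (3) leads to the convex functional

$$G_q(s):=F(s)+\tfrac q2\operatorname{dist}(s,\mathcal R)^2.$$

It is continuous and coercive on $H_0(\mathrm{div})$, because $\mathcal R$ is bounded. Let $m_q$ be its minimum and $S_q$ its set of minimizers. Let $m_\infty$ and $S_\infty$ be the corresponding objects for (2). For $0<q\le\infty$, the element of $S_q$ of least $L^2$-norm is denoted by $s_q^\dagger$.

The penalty gap $\gamma(q):=m_\infty-m_q\ge0$ is nonincreasing and tends to zero. Indeed, as $q\to\infty$, minimizers of $G_q$ stay bounded in $H_0(\mathrm{div})$, their weak cluster points lie in $\mathcal R$, and $F$ is weakly lower semicontinuous.

### 2.2. Minimizers of the penalized problem

**Lemma 2.1** *Let $0<q<\infty$, $s_*\in S_q$, $t_*=Ps_*$ and $n_*=s_*-t_*$. For every $s\in H_0(\mathrm{div})$,*

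$$G_q(s)-m_q=\tfrac12\|\operatorname{div}(s-s_*)\|^2+\tfrac q2\|s-Ps-n_*\|^2+q(n_*,t_*-Ps),\tag{4}$$

*and all three terms are nonnegative. In particular, $n_*$ and $\operatorname{div}s_*$ do not depend on the choice of $s_*$, and*

$$S_q=n_*+S(t_*),\qquad P(S_q)=S(t_*).\tag{5}$$

**Proof.** The optimality condition reads

$$(\operatorname{div}s_*+f,\operatorname{div}h)+q(n_*,h)=0\quad\text{for all }h\in H_0(\mathrm{div}).\tag{6}$$

Expanding both squares in $G_q(s)$ and using (6) with $h=s-s_*$ gives (4). The last term is nonnegative by the projection inequality.

If $s\in S_q$, then (4) gives $s-s_*\in\mathcal Z$ and $Ps=s-n_*$, so $Ps\in S(t_*)$. Conversely, if $s\in n_*+S(t_*)$, then $F(s)=F(s_*)$ and $\operatorname{dist}(s,\mathcal R)\le\|n_*\|$, so $s\in S_q$. $\square$

By strict convexity, all solutions of (2) have the same divergence. Thus $S_\infty=S(p)$ for each $p\in S_\infty$. Applying (4) to both $s$ and $p$, and using $G_q(p)-m_q=\gamma(q)$, we obtain

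$$\|\operatorname{div}(s-p)\|^2+q\operatorname{dist}(s,\mathcal R)^2\le4\big(G_q(s)-m_q+\gamma(q)\big).\tag{7}$$

The following regularity statement is of a type going back to Brézis [11]. Its proof is given in Appendix A.

**Lemma 2.2** *In the setting of Lemma 2.1, $\operatorname{div}t_*\in L^2_{\rm loc}(\Omega)$. If $\Omega$ is convex, then $t_*\in H_0(\mathrm{div})$ and $\|\operatorname{div}t_*\|\le2\|f\|$.*

## 3. An error bound for infeasible vector fields

In view of (5), we need to estimate distances to sets of the form $S(z)$. In this section, constants depend only on $\Omega$ unless stated otherwise.

### 3.1. A regular weight for the inactive set

For $z\in\mathcal R$ the function $1-|z|^2$ is merely measurable. We replace it by a weakly differentiable weight, obtained from a logarithmic barrier. The integral identity used in Step 2 is familiar from the regularity theory of stress fields; see [13, 16].

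**Lemma 3.1** *Let $z\in\mathcal R$ with $\operatorname{div}z\in L^2_{\rm loc}(\Omega)$. There is $b\in H^1_{\rm loc}(\Omega)$ with $0\le b\le1$ such that*

$$\int_{\{|z|<1\}}\frac{1-|z|^2}{b}\le2|\Omega|,\tag{8}$$

$$\int_\Omega b|\nabla v|\le2\int_\Omega\big(|\nabla v|-z\cdot\nabla v\big)\quad\text{for all }v\in H^1(\Omega),\tag{9}$$

$$\|\nabla(\chi_\delta b)\|_{L^1}\le C\big(\delta^{-1/2}+\|\operatorname{div}z\|_{L^2(\Omega_\delta)}\big)\quad\text{for }0<\delta\le1.\tag{10}$$

**Proof.** *Step 1: A regularized problem.* Let $A(\xi)=2\xi/(1+\sqrt{1+4|\xi|^2})$. This is the inverse of the map $p\mapsto p/(1-|p|^2)$ on the open unit ball. With $p=A(\xi)$, the symmetric matrix $DA(\xi)$ has the eigenvalue $1-|p|^2$ on $p^\perp$. In the direction of $p$ it has its least eigenvalue,

$$\lambda=\frac{(1-|p|^2)^2}{1+|p|^2}>0.$$

Hence $A$ is Lipschitz, and $A=\nabla\Psi$ for a smooth convex $\Psi\ge0$.

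For $\nu>0$ let $V$ minimize $\int_\Omega\big(\Psi(\nabla V)+\frac\nu2|\nabla V|^2-z\cdot\nabla V\big)$ over $H^1(\Omega)/\mathbb R$. Put

$$p=A(\nabla V),\qquad b_\nu=1-|p|^2,\qquad\sigma=p+\nu\nabla V.$$

The Euler–Lagrange equation says that $\sigma-z\in\mathcal Z$. Testing it with $V$ and using $\nabla V=p/b_\nu$ gives

$$\int_\Omega\frac{1-p\cdot z}{b_\nu}+\nu\|\nabla V\|^2=|\Omega|.\tag{11}$$

In particular $\|\nu\nabla V\|\to0$ as $\nu\to0$. Since $1-|z|^2\le2(1-p\cdot z)$, (8) holds for $b_\nu$. Since $b_\nu\le2(1-|p|)$, we also have, for $v\in H^1(\Omega)$,

$$\int b_\nu|\nabla v|\le2\int(|\nabla v|-p\cdot\nabla v)=2\int(|\nabla v|-z\cdot\nabla v)+2(\nu\nabla V,\nabla v).\tag{12}$$

*Step 2: A gradient bound.* The map $\xi\mapsto A(\xi)+\nu\xi$ is Lipschitz and strongly monotone, and $\operatorname{div}\sigma=\operatorname{div}z\in L^2_{\rm loc}$. By standard interior regularity, $V\in H^2_{\rm loc}$ and $D\sigma=(DA(\nabla V)+\nu I)D^2V$. Diagonalizing the first factor shows that $\operatorname{tr}((D\sigma)^2)\ge\lambda^2|D^2V|^2$. On the other hand, $\nabla b_\nu=-2\lambda\,D^2V\,p$. Therefore

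$$|\nabla b_\nu|^2\le4\operatorname{tr}\big((D\sigma)^2\big).$$

For smooth fields $\sigma$, integration by parts yields

$$\int\chi_\delta\operatorname{tr}\big((D\sigma)^2\big)=\int\Big(\chi_\delta(\operatorname{div}\sigma)^2+2(\sigma\cdot\nabla\chi_\delta)\operatorname{div}\sigma+\sigma\cdot D^2\chi_\delta\,\sigma\Big),$$

and this extends to $\sigma\in H^1_{\rm loc}$ by density. We have $|\sigma|\le1+|\nu\nabla V|$ and $\|\nabla\chi_\delta\|^2+\|D^2\chi_\delta\|_{L^1}\le C/\delta$. Thus

$$\limsup_{\nu\to0}\int\chi_\delta|\nabla b_\nu|^2\le C\big(\delta^{-1}+\|\operatorname{div}z\|^2_{L^2(\Omega_\delta)}\big).\tag{13}$$

*Step 3: Passage to the limit.* Along a sequence $\nu\to0$, the functions $b_\nu$ converge a.e. and weakly in $H^1_{\rm loc}$ to some $b$. Fatou's lemma gives (8) and, by (12), also (9). The bound (13) passes to $b$ by lower semicontinuity. Together with $\|\nabla\chi_\delta\|_{L^1}\le C$ it implies (10). $\square$

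### 3.2. Feasible fields

The next step compares two fields which satisfy the constraint exactly. We test with truncations of a potential, in the spirit of Boccardo and Murat [9]. Lemma 3.1 controls the region discarded by the truncation.

**Lemma 3.2** *There are $c,C>0$ with the following property. Let $z,z'\in\mathcal R$ satisfy $\operatorname{div}z\in L^2_{\rm loc}(\Omega)$, $z'-z\in H_0(\mathrm{div})$ and $D:=\operatorname{dist}(z',S(z))>0$. Set $\delta=cD^2$ and*

$$K=D^{-1}+\|\operatorname{div}z\|_{L^2(\Omega_\delta)}+\|\operatorname{div}z'\|_{L^2(\Omega_\delta)}.$$

*Then*

$$D^{4d-2}\le CK^d\,\|\operatorname{div}(z'-z)\|_{L^1}.\tag{14}$$

**Proof.** Replacing $z$ by the projection of $z'$ onto $S(z)$ changes none of these quantities. Thus $w:=z'-z$ satisfies $\|w\|=D$, $|w|\le2$ and $(w,p-z)\le0$ for all $p\in S(z)$. Put $\varepsilon=\|\operatorname{div}w\|_{L^1}$. Since $D^2\le4|\Omega|$, we can fix $c$ so that $\delta\le1$ and

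$$\int(1-\chi_\delta)|w|^2\le D^2/4.\tag{15}$$

*Step 1: An approximate multiplier.* Let $H(\xi)=|\xi|-z\cdot\xi$, suppressing the dependence on $x$. This function is subadditive, and $0\le H(\xi)\le2|\xi|$. The set $\mathcal R$ is convex and weakly compact, and $(w+\nabla v,p-z)$ is continuous and affine in each of $v$ and $p$. The minimax theorem [23] therefore gives

$$\inf_{v\in H^1}\int H(w+\nabla v)=\inf_{v\in H^1}\max_{p\in\mathcal R}(w+\nabla v,p-z)=\max_{p\in S(z)}(w,p-z)=0.$$

Choose $v\in H^1(\Omega)$ with

$$\int H(w+\nabla v)\le D^2/8,\qquad\text{so that}\qquad\int H(\nabla v)\le CD.\tag{16}$$

*Step 2: Truncation.* Let $M$ be a positive integer with $M\varepsilon\le1/16$. Taking quantiles of $v$ with respect to the measure $|w|^2dx$, we find $l_1\le\dots\le l_M$ such that

$$\int_{\{v\in U\}}|w|^2\le D^2/M\tag{17}$$

for each component $U$ of $\mathbb R\setminus\{l_1,\dots,l_M\}$. Define

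$$I=\bigcup_j(l_j-D^2,l_j+D^2),\qquad E=\{v\in I\},\qquad\psi(x)=|I\cap(-\infty,v(x))|.$$

Then $\psi\in H^1(\Omega)$, $0\le\psi\le2MD^2$ and $\nabla\psi=1_E\nabla v$. Hence

$$|(w,\nabla\psi)|=|(\operatorname{div}w,\psi)|\le2MD^2\varepsilon\le D^2/8.\tag{18}$$

Because $|z'|\le1$, we have $w\cdot\xi\le H(\xi)$ for all $\xi$. Consequently,

$$\int_E|w|^2=\int_Ew\cdot(w+\nabla v)-(w,\nabla\psi)\le D^2/4.$$

Together with (15), this gives

$$\int_{\Omega\setminus E}\chi_\delta|w|^2\ge D^2/2.\tag{19}$$

*Step 3: The discarded region.* Let $b$ be the weight of Lemma 3.1 for the midpoint $\bar z=z+w/2$. The parallelogram law gives $|w|^2\le4(1-|\bar z|^2)$. So (8), (9), (16) and (18) imply

$$\int_{\{w\ne0\}}\frac{|w|^2}b\le8|\Omega|,\qquad\int b|\nabla\psi|\le2\int H(\nabla\psi)-(w,\nabla\psi)\le CD.\tag{20}$$

For each component $U$ define

$$\zeta_U(l)=1_U(l)\min\Big\{1,\ D^{-2}\min_j|l-l_j|\Big\},\qquad\phi_U=\chi_\delta\, b\,\zeta_U(v).$$

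The functions $\zeta_U$ are Lipschitz. Their sum is at most $1$ and equals $1$ outside $I$. Moreover, $\sum_U|\nabla(\zeta_U(v))|\le D^{-2}|\nabla\psi|$. By (10) and (20),

$$\sum_U\|\nabla\phi_U\|_{L^1}\le\|\nabla(\chi_\delta b)\|_{L^1}+D^{-2}\int b|\nabla\psi|\le CK.$$

Hölder's inequality, (17), the bound $|w|\le2$ and the Sobolev inequality in $W^{1,1}_0(\Omega)$ give

$$\int\phi_U|w|^2\le\|\phi_U\|_{L^{d/(d-1)}}\Big(\int_{\{v\in U\}}|w|^{2d}\Big)^{1/d}\le C\Big(\frac{D^2}M\Big)^{1/d}\|\nabla\phi_U\|_{L^1}.$$

We sum over $U$ and use (19), (20) and the Cauchy–Schwarz inequality:

$$\frac{D^4}4\le8|\Omega|\int_{\Omega\setminus E}\chi_\delta b|w|^2\le CK\Big(\frac{D^2}M\Big)^{1/d}.$$

*Step 4: Conclusion.* We have shown that every positive integer $M$ with $M\varepsilon\le1/16$ satisfies $M\le M_0:=CK^dD^{2-4d}$. Hence $(M_0+1)\varepsilon>1/16$. Since $K\ge1/D$ and $D^2\le4|\Omega|$, the number $M_0$ is bounded below by a positive constant, and (14) follows. $\square$

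### 3.3. Restoring feasibility

To apply Lemma 3.2 to the iterates, we must remove a constraint violation without losing control of the divergence. This is a truncation problem of the kind treated by Müller [20] and Gallenmüller [15], the latter by mollification with a variable radius. We combine a variable radius with the Piola transform, as used for commuting mollifiers in [14].

As in [14], we use a field $X\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and a number $\tau_0>0$ such that, for $|y|\le1$ and $0\le\tau\le\tau_0$,

$$x\notin\Omega\ \Rightarrow\ x+\tau(X(x)+y)\notin\Omega,\qquad x\in\Omega\ \Rightarrow\ x-\tau(X(x)+y)\in\Omega.\tag{21}$$

In a Lipschitz chart, a sufficiently long constant outward vector $X_i$ has this property. One then takes $X=\sum_i\varphi_iX_i$, with a partition of unity near $\partial\Omega$, and performs the displacements $\pm\tau\varphi_i(x)(X_i+y)$ one after another. Away from $\partial\Omega$, (21) is clear for small $\tau_0$.

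**Lemma 3.3** *There is $e_0\in(0,1]$ with the following property. Let $s\in H_0(\mathrm{div})$, $e:=\operatorname{dist}(s,\mathcal R)\le e_0$ and $\kappa:=e^{2/(d+4)}$. Then there is $z'\in\mathcal R\cap H_0(\mathrm{div})$ with*

$$\|z'-s\|\le C\kappa,\qquad\|\operatorname{div}z'\|\le2\|\operatorname{div}s\|,\qquad\|\operatorname{div}(z'-s)\|_{L^1}\le C\kappa\|\operatorname{div}s\|.$$

*For some constant $\beta\in(0,1]$, one has $z'=\beta s$ a.e. outside the $C\kappa^{2/d}$-neighbourhood of the support of $(|s|-1)_+$.*

**Proof.** We may assume $e>0$. Extend $s$ by zero and put $g=(|s|-1)_+$, so that $\|g\|=e$. Let $O\subset\mathbb R^d$ be the open set where the centered maximal function of $g^2$ exceeds $\kappa^{d+2}$. The weak $(1,1)$ estimate gives $|O|\le C\kappa^2$. A ball on which the mean of $g^2$ exceeds $\kappa^{d+2}$ has volume at most $\kappa^2$. Hence $O$ lies in the neighbourhood named in the statement.

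Let $r(x)\le C\kappa^{2/d}$ be the distance from $x$ to $\mathbb R^d\setminus O$. For $|y|\le1$ set

$$\Phi_y(x)=x+\kappa r(x)(X(x)+y).$$

Then $|D\Phi_y-I|\le C\kappa$ a.e. For small $e_0$, $\Phi_y$ is thus a bi-Lipschitz map of $\mathbb R^d$ onto itself. Define

$$s_y=(\det D\Phi_y)(D\Phi_y)^{-1}\,s\circ\Phi_y.$$

A change of variables in the weak definition of the divergence gives

$$\operatorname{div}s_y=(\det D\Phi_y)\,(\operatorname{div}s)\circ\Phi_y\quad\text{in }\mathbb R^d.$$

By (21), $s_y$ vanishes outside $\Omega$. Therefore the mean $\tilde s$ of $s_y$ over $|y|\le1$ belongs to $H_0(\mathrm{div})$, and $\|\operatorname{div}\tilde s\|\le2\|\operatorname{div}s\|$.

Almost everywhere outside $O$ we have $\Phi_y(x)=x$ and $D\Phi_y=I$. There $\tilde s=s$, $\operatorname{div}\tilde s=\operatorname{div}s$ and $g\le\kappa$.

For $x\in O$, let $x'$ be a nearest point of $\mathbb R^d\setminus O$. The points $\Phi_y(x)$ fill a ball of radius $\kappa r(x)$, which is contained in the ball of radius $2r(x)$ about $x'$. The mean of $g^2$ over the smaller ball is therefore at most $(2/\kappa)^d\kappa^{d+2}=2^d\kappa^2$.

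It follows that $|\tilde s|\le1+C_1\kappa$ a.e. Furthermore,

$$\|\tilde s-s\|\le C|O|^{1/2}+e,\qquad\|\operatorname{div}(\tilde s-s)\|_{L^1}\le3|O|^{1/2}\|\operatorname{div}s\|.$$

The field $z'=\tilde s/(1+C_1\kappa)$ has all the stated properties. $\square$

We can now state the error bound. Its second part is needed because, on a general Lipschitz domain, Lemma 2.2 provides only local regularity.

**Theorem 3.1** *Let $z\in\mathcal R$.*

i. *If $z,s\in H_0(\mathrm{div})$ and $\|z\|_{\rm div},\|s\|_{\rm div}\le K_0$, then, with $C=C(\Omega,K_0)$,*

$$\operatorname{dist}_{\rm div}(s,S(z))\le C\big(\|\operatorname{div}(s-z)\|^2+\operatorname{dist}(s,\mathcal R)^2\big)^\theta.\tag{22}$$

ii. *Suppose only that $\operatorname{div}z\in L^2_{\rm loc}(\Omega)$. Let $w_k\in H_0(\mathrm{div})$ satisfy $w_k\rightharpoonup0$ in $L^2$, $\|\operatorname{div}w_k\|\to0$ and $\operatorname{dist}(z+w_k,\mathcal R)\to0$. Then $\operatorname{dist}(z+w_k,S(z))\to0$.*

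**Proof.** We begin with i. Let $a$ be the expression in parentheses in (22). The left-hand side is at most $2K_0$, so we may assume $a\le e_0^2$. Lemma 3.3 provides $z'\in\mathcal R\cap H_0(\mathrm{div})$ with $\|\operatorname{div}z'\|\le2K_0$ and

$$\|z'-s\|+\|\operatorname{div}(z'-z)\|_{L^1}\le Ca^{1/(d+4)}.$$

If $D=\operatorname{dist}(z',S(z))>0$, then $K\le C/D$ in Lemma 3.2. Hence $D^{5d-2}\le Ca^{1/(d+4)}$, and so $\operatorname{dist}(s,S(z))\le Ca^\theta$. All elements of $S(z)$ have divergence $\operatorname{div}z$, which gives (22).

For ii, fix $\varphi,\varphi_1,\varphi_2\in C_c^\infty(\Omega;[0,1])$ with $\varphi_1=1$ on $\operatorname{supp}\varphi$ and $\varphi_2=1$ near $\operatorname{supp}\varphi_1$. Let $\Gamma$ be the fundamental solution of the Laplacian, and set

$$N_k=\nabla\Gamma*(w_k\cdot\nabla\varphi),\qquad h_k=\varphi w_k-\varphi_1N_k.$$

Convolution with the locally integrable kernel $\nabla\Gamma$ is compact on $L^2(\Omega)$, so $\|N_k\|\to0$. Thus

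$$\operatorname{div}h_k=\varphi\operatorname{div}w_k-N_k\cdot\nabla\varphi_1\to0\quad\text{in }L^2.$$

By convexity of the unit ball, $\operatorname{dist}(z+h_k,\mathcal R)\to0$.

The fields $\varphi_2z+h_k$ are bounded in $H_0(\mathrm{div})$. They violate the constraint only on $\operatorname{supp}\varphi_1$, where they equal $z+h_k$. For large $k$, let $y_k$ be their truncations from Lemma 3.3. Eventually $y_k=\beta_k\varphi_2z$ on $\{\varphi_2<1\}$, and then

$$z_k':=y_k+(1-\varphi_2)z\in\mathcal R.$$

The differences $z_k'-z=y_k-\varphi_2z$ are bounded in $H_0(\mathrm{div})$, and

$$\|\operatorname{div}(z_k'-z)\|_{L^1}\to0,\qquad\|z_k'-z-\varphi w_k\|\to0.$$

If $\operatorname{dist}(z_k',S(z))$ stayed away from zero along a subsequence, the corresponding numbers $K$ would be bounded, contradicting (14). Hence $\operatorname{dist}(z_k',S(z))\to0$. Since $|w_k|\le2+(|z+w_k|-1)_+$, we conclude that

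$$\limsup_k\operatorname{dist}(z+w_k,S(z))\le\limsup_k\|(1-\varphi)w_k\|\le2\|1-\varphi\|.$$

The right-hand side can be made arbitrarily small. $\square$

## 4. Convergence of the splitting method

### 4.1. Fixed penalty parameter

We first record a consequence of Theorem 3.1 for convex $\Omega$. Let $s\in H_0(\mathrm{div})$ and $a=G_q(s)-m_q$. By Lemma 2.2, both $t_*$ and $\hat s:=s-n_*=t_*+(s-s_*)$ belong to $H_0(\mathrm{div})$. By (4),

$$\|\operatorname{div}(\hat s-t_*)\|^2+q\operatorname{dist}(\hat s,\mathcal R)^2\le2a.$$

Thus (5) and (22) give

$$\operatorname{dist}_{\rm div}(s,S_q)\le C\big(G_q(s)-m_q\big)^\theta\qquad(\Omega\text{ convex}),\tag{23}$$

where $C$ depends only on $\Omega$ and on upper bounds for $\|f\|$, $a$ and $1/q$.

The following is our main result.

**Theorem 4.1** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, $f\in L^2(\Omega)$ and $t^0\in\mathcal R$. Consider Algorithm 1 with $q_k\equiv q>0$.*

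i. *For $\eta=1$ there is $s^\infty\in S_q$ such that $s^k\to s^\infty$ strongly in $H_0(\mathrm{div})$ and $t^k\to Ps^\infty$ strongly in $L^2$. The pair $(s^\infty,Ps^\infty)$ solves (3).*

ii. *If in addition $\Omega$ is convex, then*
$$\|s^k-s^\infty\|_{\rm div}\le Ck^{-\theta}\quad\text{for all }k\ge1.$$

iii. *If $\Omega$ is convex, the limits $s_\eta$ of the algorithm for $0<\eta<1$ satisfy*
$$\|s_\eta-s_q^\dagger\|_{\rm div}\le C(1-\eta)^{\theta/2}.$$

*The constants depend only on $\Omega$, $q$ and an upper bound for $\|f\|$.*

**Proof.** Let $\eta=1$ and $a_k=G_q(s^k)-m_q$. We first derive the standard energy estimates. Take any $s_*\in S_q$, with $t_*,n_*$ as in Lemma 2.1. Subtract (6) from the optimality condition of step 2 and test with $s^k-s_*$. This gives

$$\tfrac1q\|\operatorname{div}(s^k-s_*)\|^2+\|s^k-s_*\|^2=(t^{k-1}-t_*,s^k-s_*),$$

and hence

$$\tfrac2q\|\operatorname{div}(s^k-s_*)\|^2+\|s^k-s_*\|^2\le\|t^{k-1}-t_*\|^2.\tag{24}$$

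Write $s^k-s_*=(t^k-t_*)+(s^k-t^k-n_*)$. Since $(s^k-t^k,t^k-t_*)\ge0$,

$$\|s^k-s_*\|^2\ge\|t^k-t_*\|^2+\|s^k-t^k-n_*\|^2+2(n_*,t_*-t^k).$$

Inserting this into (24) and using (4), we obtain

$$\|t^k-t_*\|^2+\tfrac2qa_k\le\|t^{k-1}-t_*\|^2\quad\text{for all }t_*\in P(S_q).\tag{25}$$

Minimality in step 2 and the projection inequality also give, for $k\ge2$,

$$G_q(s^k)+\tfrac q2\|t^k-t^{k-1}\|^2\le F(s^k)+\tfrac q2\|s^k-t^{k-1}\|^2\le G_q(s^{k-1}).\tag{26}$$

So $a_k$ is nonincreasing, and summing (25) yields $a_k\le2q|\Omega|/k$.

Let $d_k=\operatorname{dist}(t^k,P(S_q))$. By (25), $d_k$ is nonincreasing. By (25) and the nonexpansiveness of $P$,

$$\|t^l-t^k\|\le2d_k\le2\operatorname{dist}(s^k,S_q)\quad\text{for }l\ge k.\tag{27}$$

We now prove i. By (24), a subsequence of $s^k$ converges weakly in $H_0(\mathrm{div})$. Its limit lies in $S_q$ because $a_k\to0$, and we take this limit as $s_*$. Along the subsequence, set $z=t_*$ and $w_k=s^k-s_*$, so that $z+w_k=s^k-n_*$. Lemma 2.2 and (4) verify the hypotheses of Theorem 3.1(ii). By (5), $\operatorname{dist}(s^k,S_q)\to0$ along the subsequence.

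Since $d_k$ is monotone, $d_k\to0$. By (27), $t^k$ converges to an element of the closed set $P(S_q)$, which we write as $Ps^\infty$ with $s^\infty\in S_q$. Using (24) with $s_*=s^\infty$, we find

$$\|s^k-s^\infty\|_{\rm div}\le C\|t^{k-1}-Ps^\infty\|\le2Cd_{k-1}\to0.\tag{28}$$

For ii, (23) gives $d_k\le Ca_k^\theta\le Ck^{-\theta}$ for $k\ge1$, while $d_0\le2|\Omega|^{1/2}$. The assertion follows from (28).

It remains to prove iii. For $\eta<1$ the iteration is a contraction by [18, Theorem 3.1(i)], whose proof of this fact does not depend on $d$. Its fixed point satisfies

$$(\operatorname{div}s_\eta+f,\operatorname{div}h)+q(s_\eta-\eta Ps_\eta,h)=0\quad\text{for all }h\in H_0(\mathrm{div}).$$

Consider

$$Q(s):=\tfrac12\|s\|^2-\tfrac12\operatorname{dist}(s,\mathcal R)^2=\max_{t\in\mathcal R}\Big((s,t)-\tfrac12\|t\|^2\Big).$$

This functional is convex, nonnegative and $|\Omega|^{1/2}$-Lipschitz on $L^2$, and its gradient is $P$. Hence $s_\eta$ minimizes $G_q+q(1-\eta)Q$. Comparison with $s_q^\dagger$ gives

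$$0\le G_q(s_\eta)-m_q\le q(1-\eta)\big(Q(s_q^\dagger)-Q(s_\eta)\big)\le C(1-\eta).$$

By (23) there is $p\in S_q$ with $\|p-s_\eta\|_{\rm div}\le C(1-\eta)^\theta$. The function $\operatorname{dist}(\cdot,\mathcal R)$ is constant on $S_q$, and $s_q^\dagger$ is the projection of $0$ onto $S_q$. Therefore

$$\tfrac12\|p-s_q^\dagger\|^2\le\tfrac12\|p\|^2-\tfrac12\|s_q^\dagger\|^2=Q(p)-Q(s_q^\dagger)\le Q(p)-Q(s_\eta)\le C(1-\eta)^\theta.$$

Since $\operatorname{div}p=\operatorname{div}s_q^\dagger$, this proves iii. $\square$

### 4.2. The role of $\eta$

What is lost at $\eta=1$ is the linear rate, as the following example shows.

**Proposition 4.1** *Let $\Omega=(0,1)^2$, $\eta=1$ and $q_k\equiv q>0$. There are $f\in C^\infty(\overline\Omega)$ and $c>0$ such that, for every $k\ge1$, some $t^0\in\mathcal R$ gives $\|s^k-s^\infty\|\ge ck^{-1/2}$.*

**Proof.** Choose $\omega\in C_c^\infty((0,1);[0,1])$ equal to $1$ on $[1/3,2/3]$. Set $z=(\omega(x_1),0)$ and $f=-\operatorname{div}z$. Then $m_q=0$ and $S_q=S(z)$.

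Let $W=(1/3,2/3)\times(0,1)$ and $p\in S(z)$. Testing $p-z$ with the gradient of $\min\{\max\{x_1,1/3\},2/3\}$ gives $\int_Wp_1=|W|$. Hence $p=(1,0)$ on $W$.

Fix $0\ne\varphi\in C_c^\infty(W)$ and put

$$\psi=\epsilon^2\varphi\sin(x_1/\epsilon),\qquad s^0=z+(\partial_2\psi,-\partial_1\psi),\qquad t^0=Ps^0.$$

Then $F(s^0)=0$. On $W$ we have $s^0=(1,-\epsilon\varphi\cos(x_1/\epsilon))+O(\epsilon^2)$, and elsewhere $s^0=z$. For small $\epsilon$ it follows that

$$\operatorname{dist}(s^0,\mathcal R)\le C\epsilon^2,\qquad\operatorname{dist}(t^0,S_q)\ge c_1\epsilon.$$

Inequality (26) now also holds for $k=1$, so $\sum_j\|t^j-t^{j-1}\|^2\le C\epsilon^4$. Since $s^\infty\in\mathcal R$,

$$\|s^k-s^\infty\|\ge\|t^k-s^\infty\|\ge c_1\epsilon-C\sqrt k\,\epsilon^2.$$

Take $\epsilon=c_2k^{-1/2}$ with $c_2$ sufficiently small. $\square$

### 4.3. Increasing penalty parameters

We finally turn to problem (2) itself. For bounded data we use the following estimate, whose proof by mollification is deferred to Appendix A.

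**Lemma 4.1** *If $f\in L^\infty(\Omega)$, then $\gamma(q)\le Cq^{-1/2}$ for $q\ge1$, with $C=C(\Omega,\|f\|_{L^\infty})$.*

**Theorem 4.2** *Let $\Omega$ be a bounded Lipschitz domain and $f\in L^2(\Omega)$. The following hold with constants depending only on $\Omega$ and $f$.*

i. *For $q\ge1$ and $s\in S_q$, one has $\operatorname{dist}_{\rm div}(s,S_\infty)\le C\gamma(q)^\theta$. If $\Omega$ is convex, the same bound holds for the Hausdorff distance between $S_q$ and $S_\infty$ in $H_0(\mathrm{div})$, and $\|s_q^\dagger-s_\infty^\dagger\|_{\rm div}\le C\gamma(q)^{\theta/2}$.*

ii. *Let $\eta=1$ and $1\le q_k\uparrow\infty$, with $\sup_k(q_{k+1}-q_k)<\infty$ and $\sum_k\gamma(q_k)/q_k<\infty$. Then the iterates $s^k$ of Algorithm 1 converge strongly in $H_0(\mathrm{div})$ to a solution $s^\infty$ of (2).*

iii. *If $f\in L^\infty(\Omega)$, then $q_k=k^{3/4}$ is admissible in ii, and $\|s^k-s^\infty\|_{\rm div}\le Ck^{-\theta/4}$.*

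**Proof.** By (7) and (22), for $q\ge1$,

$$\operatorname{dist}_{\rm div}(s,S_\infty)\le C\big(G_q(s)-m_q+\gamma(q)\big)^\theta\tag{29}$$

as long as the expression in parentheses remains bounded. Since $\gamma(q)\le\frac12\|f\|^2$, this proves the first assertion of i.

If $\Omega$ is convex, (23) applied to the elements of $S_\infty$ gives the reverse estimate. The Hausdorff distance is thus at most $h:=C\gamma(q)^\theta$. Choose $p\in S_\infty$ with $\|p-s_q^\dagger\|_{\rm div}\le h$. Then $\|p\|\le\|s_q^\dagger\|+h\le\|s_\infty^\dagger\|+2h$, and so

$$\|p-s_\infty^\dagger\|_{\rm div}^2\le\|p\|^2-\|s_\infty^\dagger\|^2\le Ch.$$

This completes the proof of i.

For ii, put $\gamma_k=\gamma(q_k)$ and $c_k=G_{q_k}(s^k)-m_{q_k}+\gamma_k\ge0$. Let $p\in S_\infty$. The objective of step 2 is $q_k$-strongly convex with respect to $\|\cdot\|$, so

$$\tfrac2{q_k}\big(F(s^k)-m_\infty\big)+\|s^k-p\|^2\le\|t^{k-1}-p\|^2.$$

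Since $\|s^k-p\|^2\ge\|t^k-p\|^2+\|s^k-t^k\|^2$, it follows that

$$\|t^k-p\|^2+\frac{2c_k}{q_k}\le\|t^{k-1}-p\|^2+\frac{4\gamma_k}{q_k}.\tag{30}$$

In particular, $\sum_kc_k/q_k<\infty$.

Next, $G_{q_{k+1}}(s^{k+1})\le G_{q_{k+1}}(s^k)$ as in (26). Using (7) and the monotonicity of $m_q$ and $\gamma$, we get

$$c_{k+1}\le c_k+\frac{q_{k+1}-q_k}2\operatorname{dist}(s^k,\mathcal R)^2\le c_k+2(q_{k+1}-q_k)\frac{c_k}{q_k}.\tag{31}$$

The last term is summable, so $c_k$ converges. The increments of $q_k$ are bounded, hence $\sum_k1/q_k=\infty$, and the limit of $c_k$ must be zero.

Let $R_k=4\sum_{j>k}\gamma_j/q_j$. By (30) and (29), for $l\ge k$,

$$\|t^l-t^k\|\le2\operatorname{dist}(t^k,S_\infty)+R_k^{1/2}\le Cc_k^\theta+R_k^{1/2}.$$

Thus $t^k$ converges to some $s^\infty\in S_\infty$. By (7), $\|s^k-t^k\|^2+\|\operatorname{div}(s^k-s^\infty)\|^2\le4c_k$. Therefore

$$\|s^k-s^\infty\|_{\rm div}\le Cc_k^\theta+R_k^{1/2}\to0.\tag{32}$$

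In the situation of iii, Lemma 4.1 gives $\gamma_k/q_k\le Ck^{-9/8}$. Hence ii applies, $R_k\le Ck^{-1/8}$, and $\sum_jc_j/q_j\le C$ by (30). So some $j\in[k/2,k]$ satisfies $c_j\le Ck^{-1/4}$. By (31), $c_{i+1}\le(1+2/i)c_i$ for all $i$, and thus $c_k\le Ck^{-1/4}$. The assertion follows from (32). $\square$

**Remark.** The remark after Lemma 3.1 of [18] asks whether the weak convergence of minimizers of (3), along a subsequence $q\to\infty$, is strong in $H_0(\mathrm{div})$. For arbitrary minimizers it need not be: if $f=0$, then $S_q=\mathcal R\cap\mathcal Z$ for all $q$, and this set is not compact. Theorem 4.2(i) shows that the distance to the solution set nevertheless always tends to zero. On convex domains, the minimizers of least norm converge strongly, without passing to a subsequence.

## 5. Conclusion

Pre-dual variable splitting for the TV-problem converges strongly in $H_0(\mathrm{div})$ without damping, for all $L^2$-data on bounded Lipschitz domains. For a fixed penalty parameter on a convex domain, the rate is algebraic and uniform in the initial guess. For bounded data, a single loop with increasing penalty parameter converges at an algebraic rate to a solution of the pre-dual problem.

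Two questions remain open. On the square, the worst-case error for fixed $q$ has only been placed between the orders $k^{-1/2}$ and $k^{-1/48}$. On nonconvex domains we have obtained no rate for fixed $q$.

## Appendix A. Proofs of Lemmas 2.2 and 4.1

**Proof.** [Lemma 2.2] *Step 1: The primal equation.* Put $u=\operatorname{div}s_*+f$. By (6), $u\in H^1(\Omega)$ and $\nabla u=qn_*$. The formula for $P$ gives $t_*\cdot\nabla u=|\nabla u|$. Since $s_*\in H_0(\mathrm{div})$,

$$(t_*+q^{-1}\nabla u,\nabla v)+(u-f,v)=0\quad\text{for all }v\in H^1(\Omega).\tag{A.1}$$

Taking $v=u$ gives $(u-f,u)\le0$, whence $\|u-f\|\le\|f\|$.

*Step 2: Interior regularity.* Let $\varphi\in C_c^\infty(\Omega)$, let $D_h$ be a difference quotient with small step $h$, and set $Y=\|\varphi D_h\nabla u\|$. Testing (A.1) with $-D_{-h}(\varphi^2D_hu)$ gives

$$\big(D_ht_*+q^{-1}D_h\nabla u,\ \varphi^2D_h\nabla u+D_hu\,\nabla(\varphi^2)\big)=\big(u-f,D_{-h}(\varphi^2D_hu)\big).$$

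We have $D_ht_*\cdot D_h\nabla u\ge0$, by monotonicity of the subdifferential of the Euclidean norm. The gradients of $\varphi^2D_hu$ and of $D_hu\,\nabla(\varphi^2)$ are bounded in $L^2$ by $C(1+Y)$, with $C$ independent of $h$. In the term $(D_ht_*,D_hu\,\nabla(\varphi^2))$ we move the difference quotient off $t_*$.

Altogether, $Y^2/q\le C(1+Y)$. Hence $u\in H^2_{\rm loc}(\Omega)$, and $\operatorname{div}t_*=u-f-q^{-1}\Delta u\in L^2_{\rm loc}(\Omega)$.

*Step 3: Convex domains.* Let $e^{\tau\Delta}$ be the Neumann heat semigroup. On a convex domain it satisfies

$$|\nabla e^{\tau\Delta}u|\le e^{\tau\Delta}|\nabla u|\quad\text{a.e., for }u\in H^1(\Omega).$$

This is the gradient bound of [22] for $RCD(0,\infty)$ spaces, a class which contains the closures of convex Euclidean domains [2]. Integrating it shows that $v=u-e^{\tau\Delta}u$ satisfies

$$(t_*,\nabla v)\ge\int|\nabla u|-\int|\nabla e^{\tau\Delta}u|\ge0.$$

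The spectral theorem gives $(\nabla u,\nabla v)\ge\|v\|^2/\tau$. So (A.1) yields $\|v\|/\tau\le q\|f\|$. Letting $\tau\to0$, we see that $u$ lies in the domain of the Neumann Laplacian. That is, $\nabla u\in H_0(\mathrm{div})$, and $\|\Delta u\|\le q\|f\|$. The assertion follows from $t_*=s_*-q^{-1}\nabla u$. $\square$

**Proof.** [Lemma 4.1] For $v\in H^1(\Omega)$ and $s\in H_0(\mathrm{div})$,

$$F(s)\ge(v,f)-\tfrac12\|v\|^2-(\nabla v,s),\qquad(\nabla v,s)\le\int|\nabla v|+\frac{\|\nabla v\|^2}{2q}+\frac q2\operatorname{dist}(s,\mathcal R)^2.$$

Hence $m_q\ge\frac12\|f\|^2-J(v)-\|\nabla v\|^2/(2q)$. Fenchel duality for (1) and (2) states that $m_\infty=\frac12\|f\|^2-J(\bar u)$; see [3, 17]. Therefore

$$\gamma(q)\le J(v)-J(\bar u)+\frac{\|\nabla v\|^2}{2q}.$$

By truncation, $\|\bar u\|_{L^\infty}\le\|f\|_{L^\infty}$. Also $|D\bar u|(\Omega)\le J(0)$. With a standard mollifier $\omega$ supported in the unit ball and small $\rho>0$, define

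$$v(x)=\int\omega(y)\,\bar u\big(x-\rho(X(x)+y)\big)\,dy.$$

By (21), the maps $x\mapsto x-\rho(X(x)+y)$ move each point of $\Omega$ along a segment inside $\Omega$. Their derivatives are $I+O(\rho)$. Changing variables and integrating along these segments, first for smooth strict approximations of $\bar u$, we obtain

$$\int|\nabla v|\le(1+C\rho)|D\bar u|(\Omega),\qquad\|v-\bar u\|_{L^1}\le C\rho|D\bar u|(\Omega).$$

Differentiating the kernel gives $\|\nabla v\|_{L^\infty}\le C/\rho$, and so $\|\nabla v\|^2\le C/\rho$. Since $v$, $\bar u$ and $f$ are uniformly bounded, it follows that $\gamma(q)\le C(\rho+1/(q\rho))$. Choose $\rho$ to be a small fixed multiple of $q^{-1/2}$. $\square$
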